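\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}
\newcommand{\bx}{{\bf x}}
\newcommand{\bE}{\mathbb E}
\newcommand{\cC}{\mathcal C}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\Refine}{\mathrm{Refine}}

\begin{document}

\title[Hierarchical divide-and-conquer]{Divide-and-conquer in subpolynomial parallel time for constrained convex optimization on networks of bounded treewidth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a deterministic divide-and-conquer algorithm for convex optimization with local equality and inequality constraints on networks of order $N$ and bounded treewidth. For every fixed $\gamma>0$, it reaches accuracy $\epsilon$ in parallel time $N^\gamma\,\mathrm{polylog}(1/\epsilon)$ on $O(N)$ processors, whereas the interior-point bound is about $\sqrt N$ consecutive steps. No smoothness, strong convexity or constraint qualification is assumed. The main tool is a theorem on majorants of low-dimensional flows on trees, proved by an entropy argument. We also show that square grids require polynomially many rounds of local queries, as do graphs of any Beurling dimension larger than one.
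\end{abstract}

\maketitle

\section{Introduction}

Let $\mathcal G$ be a graph with vertex set $V$ of large order $N$. We study the problem
\begin{subequations}\label{problem}
\begin{equation}
\min_{\|\bx\|_\infty\le1}F(\bx):=\sum_{i\in V}f_i(\bx)
\end{equation}
under the constraints
\begin{equation}
{\bf A}\bx={\bf b}\quad\text{and}\quad g_l(\bx)\le0,\ l\in U,
\end{equation}
\end{subequations}
where the functions $f_i$ and $g_l$ are convex. Each of them, and each row of ${\bf A}$, involves only the variables near one vertex. A point of the box is an \emph{$\epsilon$-solution} if its objective value exceeds the minimum by at most $\epsilon$ and its constraint violations add up to at most $\epsilon$.

Emirov, Song and Sun \cite{ESS21,ESS25} solve network problems by a divide-and-conquer (DAC) iteration on overlapping regions. They prove exponential convergence on graphs of polynomial growth when $F$ is smooth and strongly convex and ${\bf A}$ is locally stable. Inequalities are handled by a logarithmic barrier. The required overlap then depends on a bound for the Hessian of the barrier, which deteriorates as the accuracy increases. The related results of Shin, Anitescu and Zavala \cite{SAZ20,SAZ21} also rest on regularity conditions, such as uniform linear independence of the active constraints. This raises a basic question: on which networks can a DAC scheme converge exponentially, at a rate almost independent of $N$, with no conditioning assumption at all?

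Without such assumptions, the best published bound known to us is the $\widetilde O(\sqrt N\log(1/\epsilon))$ consecutive steps of interior-point methods \cite{NN94}. Parallel methods for optimal control \cite{NA14,IAS24} shorten each step but do not reduce this count. For small treewidth, Dong, Lee and Ye \cite{DLY21} obtain nearly linear total work with the same number of steps. They point out that direct recursion on separators costs quadratic work, and that an iteration count governed by the treewidth appears to need a new algorithm. The method of \cite{DJLPY22} uses a nearly linear number of local subgradients on any network, but selects them sequentially.

We show that bounded treewidth allows parallel time $N^\gamma$ and total work $N^{1+\gamma}$ simultaneously, for every $\gamma>0$ and up to powers of $\log(1/\epsilon)$. This covers radial networks, convex optimal control, and multistage stochastic programs on scenario trees, all with stages of fixed dimension. Our algorithm reduces a duality gap that is a sum of local terms. Its recursion on a region has three steps.
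\begin{enumerate}
\item \emph{Rough solution}: each subregion is explored to a fixed relative accuracy.
\item \emph{Prediction}: each subregion receives a short list of windows of primal and dual states. Whatever the optimum is, it lies in windows of small total cost.
\item \emph{Refinement}: all subregions are solved on their windows in parallel.
\end{enumerate}
The difficulty is the second step. Tabulating all boundary states gives lists whose length is a fixed power of the number of subregions. Theorem \ref{majorant.thm} makes that power arbitrarily small.

Like nested decomposition \cite{Birge85}, the algorithm exchanges cuts along a tree. Like \cite{DJLPY22}, it keeps inner and outer models of the local functions. The use of rough recursive solutions to prepare an accurate one is reminiscent of \cite{Peng16}. The choice of scales in our entropy argument follows the pinning and entropy decrement ideas of \cite{RT12,Tao16}. Our constants come partly from compactness and are very large, so we make no claim of practical efficiency.

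Section \ref{setting.sec} states the assumptions. Section \ref{dac.sec} presents the algorithm, its convergence and complexity (Theorems \ref{rounds.thm} and \ref{main.thm}), and the lower bound (Theorem \ref{lower.thm}). The proofs are in Section \ref{proofs.sec}.

\section{Problem setting}\label{setting.sec}

\subsection{Graphs with small separators}
Every constraint is attached to a vertex. Let $S_i$ be the set of coordinates of $\bx$ that occur in $f_i$ or in the constraints at $i$. For $I\subseteq V$, put
$$\partial I=\Big(\bigcup_{i\in I}S_i\Big)\cap\Big(\bigcup_{i\notin I}S_i\Big).$$
We identify a node of a rooted tree with the set of leaves below it.

\begin{assumption}\label{tree.assump}
For a fixed integer $k$, every vertex $i$ carries at most $k$ constraints and $|S_i|\le k$. A binary tree $\mathcal T$ with leaf set $V$ and height at most $k\log_2N$ is given, and $|\partial I|\le k$ for all its nodes $I$.
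\end{assumption}

Such a tree exists if $\mathcal G$ has bounded degree and treewidth, each vertex has boundedly many variables and constraints, and the local functions have a bounded neighboring radius $m$. Indeed, a binary tree decomposition of bounded width and depth $O(\log N)$ can be computed in polylogarithmic time and linear work \cite{BH98}. Attach each vertex as a leaf below a bag containing it, and make the tree binary. Each $\partial I$ then lies in the $m$-neighborhood of a bag.

Recall that a family of graphs has Beurling dimension at most $d$ if its balls of radius $R$ have $O((R+1)^d)$ vertices. Families of dimension one have bounded treewidth \cite{Campbell23}, so they are covered.

\subsection{Objective functions and constraints}
Let $G\ge1$. A function $\phi$ on a box $[-1,1]^S$ is \emph{$G$-regular} if it is convex, bounded in absolute value by $G$, and $G$-Lipschitz in the $\ell^1$-norm. A \emph{query} at $z$ with accuracy $\eta\le1$ returns a \emph{cut}. This is an affine function $\ell\le\phi$ with slopes in $[-G,G]$ and $\ell(z)\ge\phi(z)-\eta$. By rounding, we may assume that its coefficients have $O(\log(2G/\eta))$ bits.

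\begin{assumption}\label{oracle.assump}
Problem \eqref{problem} is feasible. The functions $f_i$, $g_l$ and the components of ${\bf A}\bx-{\bf b}$ are $G$-regular. Queries to them take time polynomial in the bit lengths of $z$, $\eta$ and $G$.
\end{assumption}

Let $0<\epsilon\le1$. Define $\phi_i$ as $f_i$ plus $(2NG+1)/\epsilon$ times the sum of the constraint violations at $i$. Since $|F|\le NG$, every point at which
\begin{equation}\label{Phi}
\Phi(\bx)=\sum_i\phi_i(\bx_{S_i})
\end{equation}
is within $\epsilon$ of its minimum over the box is an $\epsilon$-solution. So it suffices to minimize \eqref{Phi}, with $G$ replaced by a polynomial in $NG/\epsilon$.

If $F$ is $c_1$-strongly convex and has Lagrange multipliers bounded by $c_2$, then an $\epsilon$-solution satisfies $\|\bx-\bx^*\|_2^2\le2(1+c_2)\epsilon/c_1$. Thus our bounds also apply to the distance to the minimizer, and these constants enter only logarithmically.

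\subsection{Fusion centers}
A fusion center supervises a family of local functions. In one \emph{round}, it makes at most one query to each of them, all at the same time. We first use a single center. We then place centers at some nodes of $\mathcal T$, each supervising the optimal value functions of the centers below it. In contrast to \cite{ESS25}, communicating centers need not be close in $\mathcal G$. This cannot be avoided, since constraints such as $x_i=x_{i+1}$ carry information across the whole graph.

\section{Divide-and-conquer algorithm and exponential convergence}\label{dac.sec}

\subsection{Majorants of flows on trees}
Let $Y$ be a finite set. Suppose that each node $I$ of a rooted tree has a linear space $\cF_I$ of real functions on $Y$ that contains the constants. A \emph{flow} is a family of nonnegative functions $f_I\in\cF_I$ such that, pointwise on $Y$,
$$f_{\rm root}\le1\quad\text{and}\quad\sum_{J\text{ child of }I}f_J\le f_I.$$
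The prediction step rests on the following theorem; see Section \ref{majorant.pf} for the proof. The essential point is that $C$ does not depend on $B$.

\begin{theorem}\label{majorant.thm}
For every $r$ there is a constant $C\ge1$ such that every $B\ge2$ admits an $L\ge1$ with the following property. On the complete $B$-ary tree of height $L$, let $\dim\cF_I\le r$ for all $I$. Then each leaf $j$ has a set $\cE_j$ of at most $C^L$ functions such that, for every flow, one can choose $e_j\in\cE_j$ with
$$f_j\le e_j\ \text{ for all leaves }j,\qquad\sum_je_j\le C^L.$$
\end{theorem}

A \emph{window of cost $\lambda$} for a matrix is a product of a set of rows and a set of columns on which all entries are at most $\lambda$.

\begin{corollary}\label{window.cor}
For every $r$ and $\beta>0$ there are a power of two $M$ and an integer $4\le Q\le M^\beta$ with the following property. Attach nonnegative matrices $\widetilde K_J$ of a common size to the $M$ leaves of a complete binary tree. Suppose that their sum over each subtree has rank at most $r$, and that their total has entries at most $1$. Then each $\widetilde K_J$ has a list of at most $Q$ windows, whose costs are powers of two in $[1/M,Q]$, such that every position $(a,b)$ lies in a window from each list, with total cost at most $Q$.
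\end{corollary}

\subsection{The algorithm with one fusion center}
Fix $\gamma>0$, and take $M,Q$ from Corollary \ref{window.cor} with $r=k+3$ and $\beta=\gamma/(2k+6)$. In this subsection, the terms $\phi_j$ of \eqref{Phi} are $G$-regular and sit at the leaves of a complete binary tree of height $h$, with $|S_j|\le k$ and $|\partial I|\le k$. By adding zero terms, we assume that $h$ is a positive multiple of $\log_2M$.

A \emph{primal candidate} is $\xi=(\bx,(t_j))$ with $\|\bx\|_\infty\le1$ and $|t_j|\le G$. A \emph{dual candidate} is $\zeta=((p_j),(s_j))$ with $p_j\in[-G,G]^{S_j}$, $\sum_jp_j=0$ and $|s_j|\le(k+2)G$, where each $p_j$ is extended by zero. A candidate is \emph{live} if it satisfies, respectively,
\begin{equation}\label{live}
t_j\ge\ell(\bx_{S_j})\qquad\text{or}\qquad s_j\ge\langle p_j,z\rangle-\ell(z)-\eta
\end{equation}
for every $j$ and every query $z$ made so far to $\phi_j$, with answer $\ell$. The live candidates form two polytopes, which shrink with time. Put
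$$v_-=\min_{\xi\text{ live}}\sum_jt_j,\qquad v_+=-\min_{\zeta\text{ live}}\sum_js_j.$$
Define the local gaps
$$K_j(\xi,\zeta)=t_j+s_j-\langle p_j,\bx_{S_j}\rangle,\qquad K_I=\sum_{j\in I}K_j,$$
and write $K_j^-=\max(-K_j,0)$. Since $\sum_jp_j=0$, only the coordinates in $\partial I$ survive in $K_I$. Hence
\begin{equation}\label{rank}
K_I(\xi,\zeta)=\langle\sigma_I(\xi),\sigma'_I(\zeta)\rangle
\end{equation}
for affine maps $\sigma_I,\sigma'_I$ into $\mathbb R^{k+2}$.

The procedure $\Refine(I,X,Y,E,\delta)$ receives sets $X$ and $Y$ of primal and dual candidates such that
\begin{equation}\label{pre}
\sum_{j\in I}|K_j|\le E\quad\text{for all live pairs in }X\times Y.
\end{equation}
It makes queries after which
\begin{equation}\label{post}
\sum_{j\in I}K_j^-\le\delta E\quad\text{for all live pairs in }X\times Y.
\end{equation}

\medskip\noindent{\bf Algorithm 1: $\Refine(I,X,Y,E,\delta)$.}
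If $I$ is a leaf, use Lemma \ref{leaf.lem}. Otherwise, let $J$ range over the $M$ nodes that lie $\log_2M$ levels below $I$.
\begin{enumerate}
\item Call $\Refine(J,X,Y,E,1/M)$ for all $J$ in parallel. Replace $X$ and $Y$ by their live parts, and return if either is empty.
\item By Lemma \ref{cell.lem}, split $X$ and $Y$ into boundedly many nonempty cells $X_a$ and $Y_b$ so that every $K_J$ varies by at most $E/M$ on every $X_a\times Y_b$. Pick $\xi_a\in X_a$ and $\zeta_b\in Y_b$, and set
$$\widetilde K_J(a,b)=\frac{K_J(\xi_a,\zeta_b)+3E/M}{4E}.$$
Find the lists of Corollary \ref{window.cor} by exhaustive search.
\item For all $J$ in parallel, go through the list of $J$. For a window of cost $\lambda$, let $X'$ and $Y'$ be the unions of its cells, and call $\Refine(J,X',Y',4E\lambda,\delta/(4Q))$.
\end{enumerate}

The DAC algorithm starts by querying every $\phi_j$ at the origin. Set $E_n=2^{h-n}(2k+3)G$. Iteration $n=0,1,\ldots$ calls $\Refine({\rm root},X,Y,3E_n,1/6)$ with
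\begin{equation}\label{XY}
X=\Big\{\xi\text{ live}:\sum_jt_j\le v_+\Big\},\qquad Y=\Big\{\zeta\text{ live}:\sum_js_j\le-v_-\Big\}.
\end{equation}
The algorithm stops as soon as $E_n\le\epsilon$. It converges exponentially; see Section \ref{rounds.pf} for the proof.

\begin{theorem}\label{rounds.thm}
Let $\Lambda=h+\log(2G/\epsilon)$. There is a constant $C=C(k,\gamma)$ such that the following holds for queries of accuracy $\eta=2^{-Ch}\epsilon$. After $n$ iterations, the center can compute a point $\bx^{(n)}$ with
$$v_-\le\min\Phi\le\Phi(\bx^{(n)})\le v_+\le v_-+2^{-n}E_0.$$
Each iteration takes at most $C2^{\gamma h}\Lambda$ rounds, and the query points have $O(\Lambda)$ bits. The center performs $O((2^h\Lambda)^C)$ bit operations in total.
\end{theorem}

\subsection{A hierarchy of fusion centers}
A single center has too much to compute. A bounded number of layers of centers removes this bottleneck and gives our main result; see Section \ref{main.pf}.

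\begin{theorem}\label{main.thm}
For every $k$ and $\gamma>0$ there is a constant $c$ with the following property. Under Assumptions \ref{tree.assump} and \ref{oracle.assump}, an $\epsilon$-solution of \eqref{problem} can be computed deterministically on $O(N)$ processors in parallel time
$$O\big(N^\gamma\log^c(NG/\epsilon)\big).$$
\end{theorem}

\subsection{Networks of large treewidth}
The assumption on the network cannot be dropped, even for a center with unlimited computing power; see Section \ref{lower.pf}.

\begin{theorem}\label{lower.thm}
There are a constant $c>0$ and arbitrarily large square grids on which every deterministic method needs at least $N^c$ rounds, in the worst case, to find an $N^{-1/c}$-solution of \eqref{problem}. The instances have neighboring radius one, boundedly many variables and constraints per vertex, and $G\le N^{1/c}$. For every $d>1$, the same holds on a family of Beurling dimension at most $d$, with $c$ depending on $d$.
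\end{theorem}

Theorem \ref{rounds.thm} gives $N^\gamma\log^2(G/\epsilon)$ rounds, up to constants, for every $\gamma>0$. So such a bound holds for all families of Beurling dimension at most $d\ge1$ exactly when $d=1$. It holds for the bounded-degree graphs of a minor-closed class exactly when the class has bounded treewidth, since otherwise the class contains all grids \cite{RS86}.

\section{Proofs}\label{proofs.sec}

\subsection{Proof of Theorem \ref{majorant.thm} and Corollary \ref{window.cor}}\label{majorant.pf}
In this subsection, $C$ denotes constants that depend only on $r$. We write $\mathsf H$ for entropy and $\mathsf I$ for mutual information, with natural logarithms. For a function $f$ and positive functions $z,z'$ on $Y$, put
$$\|f\|_z=\max_Y\frac{|f|}{z},\qquad d(z,z')=\log\max\big(\|z\|_{z'},\|z'\|_z\big).$$
Thus $d$ is Thompson's metric. Our first lemma is a variant of the usual property of weighted analytic centers \cite{NN94}.

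\begin{lemma}\label{center.lem}
Let $\cF_1,\ldots,\cF_B$ contain the constants and have dimension at most $r$. Let $z$ be a positive function and $a_1,\ldots,a_B>0$. There are positive $z_i\in\cF_i$ with $\sum_iz_i\le z$ such that, for all nonnegative $f_i\in\cF_i$,
$$\sum_ia_i\|f_i\|_{z_i}\le r\Big(\sum_ia_i\Big)\Big\|\sum_if_i\Big\|_z.$$
\end{lemma}

\begin{proof}
Let $v_i(g)$ be the volume of the order interval $[0,g]$ in $\cF_i$. It is upper semicontinuous and homogeneous of degree $\dim\cF_i$. Maximize $\prod_iv_i(z_i)^{a_i}$ over nonnegative $z_i\in\cF_i$ with $\sum_iz_i\le z$. The maximum is positive, so every $z_i$ is positive.

By scaling, assume that $\sum_if_i\le z$. If $g$ and $g+\lambda f_i$ both lie in $[0,z_i]$, then $\lambda\|f_i\|_{z_i}\le1$. The set $[0,z_i+tf_i]$ contains every chord of $[0,z_i]$ in direction $f_i$, extended by $tf_i$. Hence
$$v_i(z_i+tf_i)\ge(1+t\|f_i\|_{z_i})\,v_i(z_i),\qquad t>0.$$
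The functions $(z_i+tf_i)/(1+t)$ are admissible. Therefore $\sum_ia_i\log(1+t\|f_i\|_{z_i})\le r\sum_ia_i\log(1+t)$. Divide by $t$ and let $t\to0$.
\end{proof}

The next lemma says that the largest expected distance under a coupling is determined, up to an additive constant, by boundedly many bits.

\begin{lemma}\label{coupling.lem}
Let $(\Omega,\nu)$ be a finite probability space, and let $z_\omega$, $\omega\in\Omega$, be positive functions in a space of dimension at most $r$. Let $\psi$ be the maximum of $\bE_\pi d(z_\omega,z_{\omega'})$ over all couplings $\pi$ of $\nu$ with itself.
\begin{itemize}
\item[(i)] If distinct values of $z_\omega$ have distance greater than $\log2$, then $\mathsf H(z_\omega)\le C(1+\psi)$.
\item[(ii)] There is a map $\kappa$ on $\Omega$, taking at most $C$ values, with the following property. Let $\mathcal B\subseteq\Omega^2$. Suppose that under some coupling, $\mathcal B$ has probability at most $\tau$, and the laws of $(\omega,\kappa(\omega'))$ and $(\kappa(\omega),\omega')$ are within $\ell^1$-distance $\tau$ of the products of their marginals. Then some coupling $\pi$ satisfies
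$$\bE_\pi d(z_\omega,z_{\omega'})\ge\psi-C\quad\text{and}\quad\pi(\mathcal B)\le C\sqrt\tau.$$
\end{itemize}
\end{lemma}

\begin{proof}
(i) The independent coupling gives a function $z^\circ$ with $\bE\,d(z_\omega,z^\circ)\le\psi$. In the norm $\|\cdot\|_{z^\circ}$, the values within distance $n$ of $z^\circ$ are bounded by $e^n$ and are $e^{-n}$-separated. So there are at most $(3e^{2n})^r$ of them. Take $n=\lceil d(z_\omega,z^\circ)\rceil$. Then
$$\mathsf H(z_\omega)\le\mathsf H(n)+r(\log3+2\bE n),$$
and $\mathsf H(n)\le1+\bE n$.

(ii) Fix a positive $z$. Among the functionals $f\mapsto f(y)/z(y)$, choose a basis of maximal determinant, and let $\lambda_z$ be its sum. All these functionals have coordinates in $[-1,1]$ in this basis. Hence $\|f\|_z\le\lambda_z(f)\le r\|f\|_z$ for $f\ge0$.

Let $\pi^*$ be an optimal coupling. Linear programming duality gives functions $\alpha,\alpha'$ with $\bE\alpha+\bE\alpha'=\psi$ and $\alpha(\omega)+\alpha'(\omega')\ge d(z_\omega,z_{\omega'})$, with equality on the support of $\pi^*$. The matrix
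$$\Theta(\omega,\omega')=\big(\lambda_{z_{\omega'}}(z_\omega)+\lambda_{z_\omega}(z_{\omega'})\big)e^{-\alpha(\omega)-\alpha'(\omega')}$$
has rank at most $2r$ and entries in $[0,2r]$, and it is at least $1$ on that support. Its rows can therefore be split into at most $C$ classes of $\ell^\infty$-diameter at most $1/4$, and so can its columns. Let $\kappa(\omega)$ record both classes of $\omega$.

If two fibers $u,v$ of $\kappa$ have $\pi^*(u\times v)>0$, then $\Theta\ge1/2$ on $u\times v$, and so $d\ge\alpha+\alpha'-\log4r$ there. Thus, for any couplings $\pi_{uv}$ of $\nu(\cdot|u)$ and $\nu(\cdot|v)$, the coupling $\pi=\sum_{u,v}\pi^*(u\times v)\pi_{uv}$ has $\bE_\pi d\ge\psi-\log4r$.

To choose $\pi_{uv}$, restrict the given coupling to $(u\times v)\setminus\mathcal B$ and divide it by $\nu(u)\nu(v)$. The marginals of this measure are within $\tau_{uv}=2\tau/(\nu(u)\nu(v))$ of $\nu(\cdot|u)$ and $\nu(\cdot|v)$. Remove mass at most $2\tau_{uv}$ so that they are dominated by these laws, and complete the measure to a coupling. Then $\pi_{uv}(\mathcal B)\le\min(1,3\tau_{uv})\le\sqrt{3\tau_{uv}}$. Since $\pi^*(u\times v)\le\sqrt{\nu(u)\nu(v)}$, summing over $u,v$ gives $\pi(\mathcal B)\le C\sqrt\tau$.
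\end{proof}

We now attach functions $z_I(w)$ to every probability measure $w$ on the leaves. For a child $J$ of $I$, define the \emph{label}
$$a_J(w)=\big(\lfloor B\,w(J|I)\rfloor+1\big)/B,$$
with the convention $w(J|I)=1/B$ if $w(I)=0$. Then $a_J\ge\max(w(J|I),1/B)$, and the labels of the children of $I$ add up to at most $2$.

In each $\cF_I$, fix a maximal set of positive functions with mutual distances greater than $\log2$. Start from $z_{\rm root}(w)=1$. Given $z_I(w)$, apply Lemma \ref{center.lem} with the labels as weights. Move each resulting function by a distance at most $\log2$ into the fixed set, and call it $z_J(w)$. Summing over the children of $I$, we have
\begin{equation}\label{step}
\sum_Jz_J(w)\le2z_I(w),\qquad\sum_Ja_J(w)\|f_J\|_{z_J(w)}\le4r\Big\|\sum_Jf_J\Big\|_{z_I(w)}
\end{equation}
for all nonnegative $f_J\in\cF_J$. In particular, for any two measures $w,w'$,
\begin{equation}\label{mean}
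\sum_Ja_J(w)\|z_J(w')\|_{z_J(w)}\le8r\|z_I(w')\|_{z_I(w)}.
\end{equation}
Since $a_J\ge1/B$, this gives
\begin{equation}\label{worst}
d(z_J(w),z_J(w'))\le d(z_I(w),z_I(w'))+b,\qquad b:=\lceil\log(8rB)\rceil.
\end{equation}
So distances grow by $O(\log B)$ per level. The key lemma shows that the entropy grows only by $O(1)$ per level.

\begin{lemma}\label{entropy.lem}
There is a constant $C_0=C_0(r)\ge1$ such that every $B\ge2$ admits an $L\ge B$ with the following property. For all spaces $\cF_I$ as in Theorem \ref{majorant.thm}, every finitely supported random measure $w$, and a leaf $j$ drawn from $w$,
$$\mathsf H(z_j(w)\mid j)\le C_0L.$$
\end{lemma}

\begin{proof}
Put $\tau=b^{-2}$. Choose an integer $D_1\ge B$ with $3\cdot2^{-D_1}\le\tau$, and let $D_{s+1}=b(b+1)D_s$. Suppose that for every $n$ there is a counterexample with $L=D_n$. We show that one of them has entropy at most $CL$, which is a contradiction if $C_0$ is large.

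Let $I_t$ be the ancestor of $j$ at depth $t$, and put $Z_t=z_{I_t}(w)$. Let $T$ be uniform on $\{0,\ldots,L-1\}$ and independent of $(w,j)$. Define
$$\cC_s=\big(T,\ I_T,\ (Z_t:\ t\le T,\ D_s\text{ divides }t)\big).$$
Then $\cC_{s+1}$ is a function of $\cC_s$. Put $t_s'=D_s\lfloor T/D_s\rfloor$ and $t_s=\max(t_s'-bD_s,0)$. Let $P_s$ be the list of labels $a_J(w)$ of \emph{all} proper descendants $J$ of $I_{t_s}$ of depth at most $T$. The number of possible lists is bounded in terms of $s$, $r$ and $B$.

\smallskip
\emph{Step 1: choice of scales.} For fixed $s$, the entropies $\mathsf H(P_s\mid\cC_i)$ are nondecreasing in $i$ and bounded uniformly in $i$ and $n$. Pass to a subsequence of the counterexamples along which each of them converges, say to $h_s(i)$. Given $q$, choose $s_1<\cdots<s_q=:\sigma$ successively so that
$$h_{s_l}(s_{l+1})>\sup_ih_{s_l}(i)-\tau^2.$$
Fix a counterexample with $n\ge\sigma$ so far along the subsequence that
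$$\mathsf I(P_{s_l};\cC_{s_{l+1}}\mid\cC_\sigma)=\mathsf H(P_{s_l}\mid\cC_\sigma)-\mathsf H(P_{s_l}\mid\cC_{s_{l+1}})\le\tau^2\quad\text{for all }l<q.$$
For each value of $\cC_\sigma$, apply Lemma \ref{coupling.lem}(ii) to the conditional law of $w$ and the functions $z_{I_T}(w)$. This defines a random variable $\kappa$ with at most $C$ values. By the chain rule, $\sum_{l<q}\mathsf I(\kappa;\cC_{s_l}\mid\cC_{s_{l+1}})\le\log C$. We take $q>1+\tau^{-2}\log C$. Then some pair $s=s_l$, $s'=s_{l+1}$ satisfies
\begin{equation}\label{pin}
\mathsf I(\kappa;\cC_s\mid\cC_{s'})\le\tau^2,\qquad\mathsf I(P_s;\cC_{s'}\mid\cC_\sigma)\le\tau^2.
\end{equation}

\smallskip
\emph{Step 2: a nearly independent coupling.} Work conditionally on $\cC_\sigma$. Draw $w'$ from the conditional law of $w$ given $P_s$. Then, independently, draw $\tilde w$ from the conditional law given the value of $\cC_s$ at $w$, and $\tilde w'$ from the conditional law given its value at $w'$. The pair $(\tilde w,\tilde w')$ is a symmetric coupling of the conditional law of $w$ with itself.

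The joint law of $\kappa(\tilde w)$ and $P_s(w)$ is
$$\bE\big[\mathbb P(\kappa=\cdot\mid\cC_s)\,{\bf1}\{P_s=\cdot\}\bigm|\cC_\sigma\big].$$
First replace $\cC_s$ by $\cC_{s'}$. The indicator may then be replaced by $\mathbb P(P_s=\cdot\mid\cC_{s'})$ without changing the expectation. Replacing this in turn by $\mathbb P(P_s=\cdot\mid\cC_\sigma)$ gives the product law. By \eqref{pin} and Pinsker's inequality, the total $\ell^1$-error has mean at most $2\sqrt2\,\tau\le3\tau$.

Given $P_s(w)$, the measures $\tilde w$ and $\tilde w'$ are independent. So the same error bound holds for the pair $(\kappa(\tilde w),\tilde w')$, and by symmetry for $(\tilde w,\kappa(\tilde w'))$.

\smallskip
\emph{Step 3: distances grow slowly under this coupling.} Put $W=bD_s$ and $W'=W+D_s$. Call $T$ \emph{interior} if $T-W'\ge t'_\sigma$. For such $T$, write $t=t_s$, $t'=t'_s$ and $u=T-t$. Then $t\ge t'_\sigma$ and $W\le u\le2W$.

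Condition on $T$, $I_t$, $P_s$ and the values of $Z$ listed in $\cC_\sigma$, but not on $I_T$. All of these are functions of $(T,I_t,w)$. Let $\nu$ be the resulting law of $w$. For a descendant $J$ of $I_t$ at depth $T$, let $m_J$ be the conditional probability that $I_T=J$. Let $A_J$ be the product of the labels on the path from $I_t$ to $J$. It is determined by $P_s$, and
$$w(J|I_t)\le A_J,\qquad\sum_JA_J\le2^u.$$
The triple $(w,w',I_T)$ has the law
$$\nu(w)\,\nu(w')\,w(J|I_t)\,w'(J|I_t)/m_J.$$
The event $m_J<4^{-u}A_J$ has probability at most $2^{-u}$. Outside it, this law is at most $4^u\nu(w)\nu(w')A_J$.

Write $Z'_i=z_{I_i}(w')$ and $\rho=\|Z'_{t'}\|_{Z_{t'}}/\|Z'_t\|_{Z_t}$. Iterating \eqref{mean} gives $\sum_JA_J\rho\le(8r)^u$ for all $w,w'$ in the support of $\nu$. By Markov's inequality, the probability that $\rho>(64r)^u$ outside the above event is at most $2^{-u}$. The same holds with $w$ and $w'$ exchanged. So, except with probability $3\cdot2^{-u}\le\tau$,
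$$d(Z_{t'},Z'_{t'})\le d(Z_t,Z'_t)+2W\log(64r).$$

Both $t$ and $t'$ are multiples of $D_s$. Hence $\tilde w$ has the same functions at these two depths as $w$, and $\tilde w'$ has the same as $w'$. By \eqref{worst}, the distance grows by at most $bD_s=W$ between depths $t'$ and $T$. Therefore, with the obvious notation,
\begin{equation}\label{slow}
d(\tilde Z_T,\tilde Z'_T)\le d(\tilde Z_t,\tilde Z'_t)+CW
\end{equation}
except with probability $\tau$.

\smallskip
\emph{Step 4: summation.} For $0\le t<L$, condition on $I_t$ and on $Z_i$ for all multiples $i\le t$ of $D_\sigma$. Let $\psi(t)$ be the mean of the quantity $\psi$ of Lemma \ref{coupling.lem} for the conditional law of $Z_t$. Cut $\{0,\ldots,L-1\}$ into blocks of length $D_\sigma$. Then $\psi$ vanishes at the start of each block. A mixture of couplings under a finer conditioning is a coupling under a coarser one. So \eqref{worst} gives $\psi(t+1)\le\psi(t)+b$ within a block.

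For each value of $\cC_\sigma$ with interior $T$, apply Lemma \ref{coupling.lem}(ii) to $(\tilde w,\tilde w')$, where $\mathcal B$ is the set of pairs violating \eqref{slow}. By Steps 2 and 3, the parameter of that lemma is a random number $\hat\tau$ with $\bE[\hat\tau;\,T\text{ interior}]\le4\tau$. On $\mathcal B$, the distance grows by at most $2bW$ between depths $t_s$ and $T$. Averaging the resulting couplings, we get
$$\psi(T)\le\psi(t_s)+CW+CbW\,\bE\big[\sqrt{\hat\tau}\bigm|T\big].$$
Also $\psi(t_s)\le\psi(T-W')+W$. Since $b\sqrt\tau=1$, Jensen's inequality yields
$$\sum_{T\text{ interior}}\big(\psi(T)-\psi(T-W')\big)\le CWL.$$
In a block with last element $e$, the sum telescopes to the last $W'$ values of $\psi$ minus the first $W'$ values. It is thus at least $W'(\psi(e)-2bW')$. As $D_\sigma\ge bW'$, we obtain $\sum_e\psi(e)\le CL$.

Finally, the chain rule, Lemma \ref{coupling.lem}(i) and \eqref{worst} give
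$$\mathsf H(Z_L\mid I_L)\le\sum_e\mathsf H\big(Z_{e+1}\mid I_{e+1},Z_0,Z_{D_\sigma},\ldots,Z_{e+1-D_\sigma}\big)\le\sum_eC(1+\psi(e)+b).$$
The right side is at most $CL$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{majorant.thm}]
Take $L$ from Lemma \ref{entropy.lem}, and put $m=e^{4C_0L}$. Let $\mathcal W$ be the finite set of uniform measures on nonempty sets of leaves. Given a law on $\mathcal W$, list at each leaf $j$ those values of $z_j(w)$ whose conditional probability given $j$ is at least $1/m$. These lists have length at most $m$. By Lemma \ref{entropy.lem} and Markov's inequality, they contain $z_j(w)$ with probability at least $3/4$.

By the minimax theorem, there are random lists of length at most $m$ with the same success probability for every fixed $w\in\mathcal W$. At each leaf, keep the functions that are listed with probability at least $1/2$. This gives fixed lists $\mathcal L_j$ of length at most $2m$ such that
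$$w\{j:z_j(w)\in\mathcal L_j\}\ge1/2\quad\text{for all }w\in\mathcal W.$$
Put $\cE_j=4(4r)^L\mathcal L_j$.

Let $(f_I)$ be a flow and $w\in\mathcal W$. By \eqref{step},
$$\sum_jz_j(w)\le2^L\quad\text{and}\quad\sum_jw(j)\|f_j\|_{z_j(w)}\le(4r)^L.$$
So for at least a quarter of the leaves in the support of $w$, the function $e_j=4(4r)^Lz_j(w)$ belongs to $\cE_j$ and majorizes $f_j$. These majorants add up to at most $4(8r)^L$. Start with $w$ uniform on all leaves, and repeat on the leaves that remain. This ends after at most $1+4L\log B$ repetitions. Since $L\ge B$, the total is at most $C^L$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{window.cor}]
Apply Theorem \ref{majorant.thm} with $r+1$ in place of $r$ and with $B$ a power of two. Put $M=B^L$, and view the binary tree as a $B$-ary tree. Let $\cF_I$ be spanned by the constants and the rows of $\widetilde K_I=\sum_{J\in I}\widetilde K_J$. Each row index $a$ gives a flow $\widetilde K_I(a,\cdot)$.

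For each $e\in\cE_J$ and each power of two $\lambda\in[1/M,2C^L]$, list the window
$$\{a:\widetilde K_J(a,\cdot)\le e\}\times\{b:e(b)\le\lambda\}.$$
Given $(a,b)$, take the majorants $e_J$ of the flow of $a$ and the least admissible $\lambda_J\ge e_J(b)$. Then $\sum_J\lambda_J\le2C^L+1$. This bound and the length of the lists are at most $(C'\log B)^L$, where $C'$ depends only on $r$. For large $B$, this is at most $M^\beta/4$.
\end{proof}

\subsection{Proof of Theorem \ref{rounds.thm}}\label{rounds.pf}
Constants now depend on $k$ and $\gamma$. All sets of candidates are finite unions of rational polytopes.

\begin{lemma}\label{cell.lem}
Let $|K_I|\le E$ on $X\times Y$, and let $0<\delta\le1$. In polynomial time, one can cut $Y$ by slabs into $O(\delta^{-k-2})$ cells, on each of which $K_I(\xi,\cdot)$ varies by at most $\delta E$ for every $\xi\in X$. The same holds with $X$ and $Y$ exchanged.
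\end{lemma}

\begin{proof}
A compact set in $\mathbb R^{k+2}$ contains at most $k+2$ points such that each of its elements is a linear combination of them with coefficients in $[-2,2]$. Such points can be found by $O(1)$ linear optimizations over the set \cite{AK08}. Apply this to $\sigma_I(X)$ in \eqref{rank}, and let $\xi_a\in X$ be the corresponding candidates. Each affine function $K_I(\xi_a,\cdot)$ maps $Y$ into $[-E,E]$. Divide this interval into pieces of length $\delta E/(4k+8)$. On the resulting cells, the variation is at most $\delta E/2$. The remaining slack allows us to round the slabs to $O(h+\log(2G)+|\log E|+\log(1/\delta))$ bits.
\end{proof}

\begin{lemma}\label{leaf.lem}
Let $I=\{j\}$, $\theta=\delta E/3$ and $\eta<\theta$. If \eqref{pre} holds, then \eqref{post} can be achieved with $O(\delta^{-k-2}(\log(2G)+|\log\theta|))$ queries.
\end{lemma}

\begin{proof}
Pass to the live parts of $X$ and $Y$. Split $Y$ into cells on which $K_j(\xi,\cdot)$ varies by at most $\theta$. For each cell $Y'$, run the ellipsoid method on pairs $(z,t)\in\mathbb R^{S_j}\times\mathbb R$. At the current center, test the following conditions in order, and cut with the first violated inequality:
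\begin{itemize}
\item[(a)] $z$ lies in the box;
\item[(b)] $t+s_j-\langle p_j,z\rangle\le-\theta$ for all $\zeta\in Y'$;
\item[(c)] $t\ge\ell(z)$, where $\ell$ is the answer to a new query at $z$.
\end{itemize}
If all three hold, stop. In that case no element of $Y'$ is live any more, by \eqref{live}.

Suppose that at the end some live pair $(\xi,\zeta)\in X\times Y'$ has $K_j<-3\theta$. Then the run for $Y'$ did not stop, and $K_j(\xi,\cdot)\le-2\theta$ on $Y'$. Consider the pairs $(z,t)$ with $z$ in the box,
$$\|z-\bx_{S_j}\|_1\le\theta/(4G)\quad\text{and}\quad\theta/4\le t-t_j\le\theta/2.$$
They satisfy (a) and (b), and they lie above all cuts because $\xi$ is live. So none of them is ever removed. But within $O(\log(2G)+|\log\theta|)$ steps, using centers with that order of bits, the volume of the ellipsoid drops below the volume of this set \cite{GLS88}. Ending each run after that many steps therefore proves the lemma.
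\end{proof}

\begin{proof}[Proof of Theorem \ref{rounds.thm}]
\emph{Correctness of Algorithm 1.} We use induction on the height of $I$. Statements about all live pairs stay true when more queries are made, so parallel calls do not interfere.

After the first step, $\sum_{j\in J}K_j^-\le E/M$ on $X\times Y$ for every $J$. Hence the matrices $\widetilde K_J$ are nonnegative. Their total is at most $1$ by \eqref{pre}, and their sums over subtrees have rank at most $k+3$ by \eqref{rank}. So Corollary \ref{window.cor} applies. On $X_a\times Y_b$ we have
$$\sum_{j\in J}|K_j|=K_J+2\sum_{j\in J}K_j^-\le K_J(\xi_a,\zeta_b)+\frac{3E}M=4E\widetilde K_J(a,b).$$
Thus every call in the third step satisfies \eqref{pre}. A pair that is live at the end lies in windows with $\sum_J\lambda_J\le Q$. For this pair,
$$\sum_{j\in I}K_j^-\le\sum_J\frac\delta{4Q}\,4E\lambda_J\le\delta E.$$

\emph{Convergence.} The candidate with $t_j=\phi_j(\bx_{S_j})$ is always live, so $v_-\le\min\Phi$. For each $j$, let $(\bar z_j,\bar t_j)$ range over the convex hull of the recorded pairs $(z,\ell(z)+\eta)$. By convexity, $\bar t_j\ge\phi_j(\bar z_j)$. The minimax theorem gives
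$$v_+=\max_{(p_j)}\min_{\bar z,\bar t}\sum_j\big(\bar t_j-\langle p_j,\bar z_j\rangle\big)=\min_{\bar z,\bar t,\bx}\sum_j\big(\bar t_j+G\|\bar z_j-\bx_{S_j}\|_1\big).$$
The last minimum is attained with $\bx$ in the box, by taking coordinatewise medians. This point satisfies $\Phi(\bx)\le v_+$, and we take it as $\bx^{(n)}$.

We claim that after $n$ iterations, $\sum_jK_j^-\le E_n$ on the sets \eqref{XY}. For $n=0$, this follows from $|K_j|\le(2k+3)G$. Assume it for $n$. The candidates attaining $v_-$ and $v_+$ lie in $X$ and $Y$, and they have $K_{\rm root}=v_--v_+$. Hence $v_+-v_-\le E_n$. On $X\times Y$ we now have $K_{\rm root}\le E_n$, and so $\sum_j|K_j|\le3E_n$. The next call thus satisfies \eqref{pre} and gives the bound $E_n/2$. Since the sets \eqref{XY} only shrink, the claim holds for $n+1$.

\emph{Cost.} The recursion has depth $h/\log_2M$. In one iteration, each leaf receives at most $(1+Q)^{h/\log_2M}\le2^{2\beta h}$ calls. In all calls,
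$$\delta\ge2^{-2\beta h}/(6M)\quad\text{and}\quad2^{-O(h)}\epsilon\le E\le2^{O(h)}G.$$
So the accuracy $\eta=2^{-Ch}\epsilon$ suffices for Lemma \ref{leaf.lem}. Different nodes $J$ are treated in parallel. Hence an iteration takes $O(2^{2\beta(k+3)h}\Lambda)=O(2^{\gamma h}\Lambda)$ rounds, and there are $O(\Lambda)$ iterations.

The number of polytopes in $X$ or $Y$ grows by a constant factor per level, so it is $2^{O(h)}$. Each polytope is described by the bounds on candidates, the inequalities \eqref{live} and $O(h)$ slabs, all with $O(\Lambda)$ bits. The exhaustive searches have bounded size. The remaining work consists of polynomially many linear programs and ellipsoid steps of size polynomial in $2^h\Lambda$.
\end{proof}

\subsection{Proof of Theorem \ref{main.thm}}\label{main.pf}
For an internal node $I$ of $\mathcal T$, define
$$\Psi_I(u)=\min\Big\{\sum_{j\in I}\phi_j(\bx_{S_j}):\ \|\bx\|_\infty\le1,\ \bx_{\partial I}=u\Big\}.$$
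This function is $|I|G$-regular. At a leaf, put $\Psi_j=\phi_j$. Let $H\le k\log_2N$ be the height of $\mathcal T$. Apply Theorem \ref{rounds.thm} with a parameter $\gamma'\in(0,1)$, and let $C\ge1$ be its constant. Let $h$ be $\gamma'H/C$, rounded up to a multiple of $\log_2M$.

Place a center at every internal node whose depth is a multiple of $h$. There are $O(1)$ layers of centers. The center $I$ supervises the functions $\Psi_J$ of the next layer, together with any leaves that occur before that layer. Then $\Psi_I(u)$ is the minimum of $\sum_J\Psi_J$ with the coordinates in $\partial I$ fixed at $u$. After adding zero terms, this is a problem covered by Theorem \ref{rounds.thm}.

The center answers a query at $u$ with accuracy $\eta$ by solving this problem to accuracy $\eta/2$. The cuts it receives are valid for all values of the fixed coordinates. Replace each $\Psi_J$ by the maximum of its cuts and of its known constant lower bound. Partial minimization of the sum gives a polyhedral convex function $\check\Psi\le\Psi_I$ with
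$$\check\Psi(u)=v_-\ge\Psi_I(u)-\eta/2.$$
A supporting affine function of $\check\Psi$ at $u$ is found by linear programming. After rounding, it is the required cut.

From one layer to the next, the slope bound and the accuracy change by factors $2^{O(h)}$. So $\Lambda=O(\log(NG/\epsilon))$ at every center. To produce a solution, the centers solve their problems from the top layer down, each to accuracy $\epsilon/N$, with the coordinates chosen by higher centers held fixed. There are fewer than $N$ centers and their errors add up. The resulting point is therefore within $\epsilon$ of the minimum of $\Phi$.

Give one processor to each leaf and each center. One solve at a center takes $O(2^{\gamma'h}\Lambda^2)$ rounds of simultaneous solves in the next layer, and $O((2^h\Lambda)^C)$ operations of its own. The total parallel time is therefore
$$2^{\gamma'(H+h)}\,2^{Ch}\Lambda^{O(1)}=O\big(N^{3k\gamma'}\Lambda^{O(1)}\big).$$
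Taking $\gamma'\le\gamma/(3k)$ completes the proof. \qed

\subsection{Proof of Theorem \ref{lower.thm}}\label{lower.pf}
We encode pointer chasing and use the counting argument of Nisan and Wigderson \cite{NW93}. Let $q$ be a large prime, and let $\mathcal P$ be the set of the $q^3$ polynomials of degree at most two over $\mathbb F_q$. Fix an injection $\theta$ of $\mathcal P$ into the integer points of $[0,q^{1/4}]^{12}$. Choose greedily binary words $(c_a(p))_{a\in\mathbb F_q}$, $p\in\mathcal P$, with mutual Hamming distances at least $q/4$. Let $R=\lfloor\sqrt q\rfloor$. The hidden data are maps $\pi_1,\ldots,\pi_R:\mathcal P\to\mathcal P$. Put $p_0=0$ and $p_i=\pi_i(p_{i-1})$.

\emph{The instance.} Take $F=0$. Require nonnegative variables $y_i(p,p')$ to form a unit flow from $p_0$ through $R$ layers. For every $i$ and $a,b\in\mathbb F_q$, define a vector in $\mathbb R^{15}$ by the linear equations
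$$z_{iab}=\sum_{p(a)=b}\sum_{p'}y_i(p,p')\big(1,\ c_a(p'),\ \theta(p),\ \|\theta(p)\|_2^2\big).$$
For every $p^\circ$ with $p^\circ(a)=b$, the expression
\begin{equation}\label{piece}
\sum_{p(a)=b}\sum_{p'}y_i(p,p')\Big(|c_a(p')-c_a(\pi_i(p^\circ))|-\|\theta(p)-\theta(p^\circ)\|_2^2\Big)
\end{equation}
is a linear function of $z_{iab}$. Let $g_{iab}(z_{iab})$ be the maximum of these functions, and impose $g_{iab}\le0$. The unit flow along $p_0,\ldots,p_R$ is feasible.

For a feasible flow, let $e_i$ be the mass not at $p_i$ after layer $i$. Sum \eqref{piece} over $a$, with $p^\circ=p_{i-1}$ and $b=p^\circ(a)$. Every other polynomial agrees with $p^\circ$ at no more than two points. Hence
$$\frac q4\sum_{p'\ne p_i}y_i(p_{i-1},p')\le24\sqrt q\,e_{i-1},\qquad\text{and so}\qquad e_i\le\Big(1+\frac{96}{\sqrt q}\Big)e_{i-1}.$$
For an $\epsilon$-solution, these inequalities hold with errors $q^{O(1)}\epsilon$. As $(1+96/\sqrt q)^R$ is bounded, an $\epsilon$-solution with $\epsilon=q^{-O(1)}$ determines $p_R$.

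Lay this system out on a square grid. Each variable $y_i(p,p')$ and each vector $z_{iab}$ is copied along its own column. Each linear equation is accumulated through partial sums along its own row. Rescale the variables to lie in $[-1,1]$. Then all constraints have neighboring radius one, and $N$, $G$ and $1/\epsilon$ are polynomial in $q$.

For $d>1$, subdivide each edge of this $s\times s$ grid into a path of length $\lambda=\lceil s^{2/(d-1)}\rceil$, and copy the variables along it. Balls of radius $\rho<\lambda$ have $O(\rho+1)$ vertices, and the whole graph has $O(\lambda^d)$. So the Beurling dimension is at most $d$, and the order is still polynomial in $q$.

\emph{The adversary.} A query to $g_{iab}$ is answered by an active linear piece. This depends only on $\pi_i$ and is described by $O(\log q)$ bits. In $R$ rounds, the answers from one layer thus have fewer than $q^3/2$ bits.

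Before round $i<R$, the adversary has fixed $\pi_1,\ldots,\pi_{i-1}$. It keeps a set of consistent maps for each later layer, such that $\pi_i(p_{i-1})$ can still take at least $q^3/2$ values. In round $i$, it gives the most frequent tuple of answers in each layer after the $i$th. The set kept for $\pi_{i+1}$ then has density greater than $2^{-q^3/2}$ among all maps. So there are fewer than $q^3/2$ points $p$ at which $\pi_{i+1}(p)$ has fewer than $q^3/2$ possible values. The adversary fixes $\pi_i$ so that $p_i$ is not such a point, and answers the remaining queries accordingly.

After $R-1$ rounds, $p_R$ is still undetermined. Hence at least $R=N^{\Omega(1)}$ rounds are needed. \qed

\begin{thebibliography}{99}
\bibitem{AK08} B. Awerbuch and R. Kleinberg, Online linear optimization and adaptive routing, \emph{J. Comput. System Sci.} 74 (2008).
\bibitem{Birge85} J. R. Birge, Decomposition and partitioning methods for multistage stochastic linear programs, \emph{Oper. Res.} 33 (1985).
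\bibitem{BH98} H. L. Bodlaender and T. Hagerup, Parallel algorithms with optimal speedup for bounded treewidth, \emph{SIAM J. Comput.} 27 (1998).
\bibitem{Campbell23} R. Campbell et al., Graphs of linear growth have bounded treewidth, \emph{Electron. J. Combin.} 30 (2023).
\bibitem{DJLPY22} S. Dong, H. Jiang, Y. T. Lee, S. Padmanabhan and G. Ye, Decomposable non-smooth convex optimization with nearly-linear gradient oracle complexity, arXiv:2208.03811.
\bibitem{DLY21} S. Dong, Y. T. Lee and G. Ye, A nearly-linear time algorithm for linear programs with small treewidth, arXiv:2011.05365.
\bibitem{ESS21} N. Emirov, G. Song and Q. Sun, A divide-and-conquer algorithm for distributed optimization on networks, arXiv:2112.02197.
\bibitem{ESS25} N. Emirov, G. Song and Q. Sun, Exponential convergence of a distributed divide-and-conquer algorithm for constrained convex optimization on networks, arXiv:2510.01511.
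\bibitem{GLS88} M. Gr\"otschel, L. Lov\'asz and A. Schrijver, \emph{Geometric Algorithms and Combinatorial Optimization}, Springer, 1988.
\bibitem{IAS24} C. Iacob, H. Abdulsamad and S. S\"arkk\"a, A parallel-in-time Newton's method for nonlinear model predictive control, arXiv:2409.20027.
\bibitem{NN94} Y. Nesterov and A. Nemirovskii, \emph{Interior-Point Polynomial Algorithms in Convex Programming}, SIAM, 1994.
\bibitem{NA14} I. Nielsen and D. Axehill, An $O(\log N)$ parallel algorithm for Newton step computation in model predictive control, arXiv:1401.7882.
\bibitem{NW93} N. Nisan and A. Wigderson, Rounds in communication complexity revisited, \emph{SIAM J. Comput.} 22 (1993).
\bibitem{Peng16} R. Peng, Approximate undirected maximum flows in $O(m\,\mathrm{polylog}(n))$ time, \emph{Proc. SODA}, 2016.
\bibitem{RT12} P. Raghavendra and N. Tan, Approximating CSPs with global cardinality constraints using SDP hierarchies, \emph{Proc. SODA}, 2012.
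\bibitem{RS86} N. Robertson and P. D. Seymour, Graph minors V: Excluding a planar graph, \emph{J. Combin. Theory Ser. B} 41 (1986).
\bibitem{SAZ20} S. Shin, M. Anitescu and V. M. Zavala, Overlapping Schwarz decomposition for constrained quadratic programs, arXiv:2003.07502.
\bibitem{SAZ21} S. Shin, M. Anitescu and V. M. Zavala, Exponential decay of sensitivity in graph-structured nonlinear programs, arXiv:2101.03067.
\bibitem{Tao16} T. Tao, The logarithmically averaged Chowla and Elliott conjectures for two-point correlations, \emph{Forum Math. Pi} 4 (2016).
\end{thebibliography}

\end{document}
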